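# EXACT CONDITIONS AND RATES FOR STEERING DECENTRALIZED OPTIMIZATION TO A DOMINATED TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu et al. proved that stubborn insiders can steer the distributed projected gradient method to any feasible target if the gradients are bounded, the weights are bounded below, and the links recur within bounded intervals. This paper determines when the attack works and how fast. We allow gradients of linear growth and vanishing, nonsummable step sizes. For the converse results and the rates, the target is *dominated*: the trustworthy gradients are continuous there and admit a common feasible descent direction.

There are three results. First, on every time-varying network, the attack succeeds if and only if an explicit linear recursion tends to zero. When the attackers' noise decays faster than the step size, this recursion also gives the exact order of the error. Second, on reciprocal networks with self-weights bounded below, success is equivalent to a condition on the flows across cuts. Third, we bound the error constant on these networks. For doubly stochastic or lazy cut-balanced weights, a static path attains the bound up to a factor $1+2\phi\le2$, where $\phi$ is the guaranteed flow per time block.

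***Index Terms*—** Decentralized optimization, data injection attack, time-varying networks, cut balance.

## 1. INTRODUCTION

In the distributed projected gradient (DPG) method [2, 3], each agent averages its neighbors' states and then takes a small step along its own negative gradient. Since the steps vanish, an insider that keeps reporting the same value can eventually outweigh all the objectives. Sundaram and Gharesifard proved this for a network rooted at one constant adversary [4, Prop. 4.3], and Gentz et al. studied the analogous attack on average consensus [5]. Wu, Wai, Scaglione, Nedić and Leshem [1, Prop. 1] treated coordinated, noisy attackers on time-varying graphs, and later work on detection relies on their result [6]. That result is a sufficient condition with no stated rate. It does not cover attackers that are heard ever more rarely, weights that fade, or the unbounded waiting times of randomized gossip.

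This paper replaces it by a characterization. For dominated targets and vanishing, nonsummable steps, Proposition 1 gives a necessary and sufficient condition with no connectivity assumption. On reciprocal networks, Proposition 2 reduces the condition to a simple rule: the total step size spent while a fixed amount of weight crosses every cut must tend to zero. On undirected networks with weights bounded below, no other attack strategy can reach a dominated target when this rule fails. Proposition 3 bounds the error constant and gives nearly matching examples.

Notice that the consensus literature does not directly answer these questions. Under reciprocity, infinite flow across all cuts yields consensus [7–9]. Robustness is known for bounded disturbances under uniform connectivity, and for integrable ones under weaker connectivity [10]. Here the gradient steps are not summable and the connectivity is not uniform.

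The closest quantitative results concern $n$ agents without a stubborn one; by reflection about the attacker, $p$ trustworthy agents correspond roughly to $n=2p+1$. Martin and Girard [11] obtain the contraction factor $1-(8Kn^2)^{-\lfloor n/2\rfloor}$ for $K$-cut-balanced systems in continuous time. Chazelle and Karntikoon [12] bound the 1-energy of undirected systems with weights at least $\eta$ by $3en\,\eta^{-\lfloor n/2\rfloor}$. Polynomial bounds are known for doubly stochastic weights [13] and for reversible chains with a common stationary law [14]. Our bound for the attacked system has no extra factor in $p$ relative to the path examples, and it identifies the leading constant in the cases listed after Proposition 3.

Several ideas in the proof are borrowed. Geometrically weighted sums of sorted states come from [8], with discrete-time versions in [9, 12]. Measuring time by cut flow, and charging the decrease of such a sum to a persistent gap, come from [11]. Treating all partial sums together as a curve that obeys a diffusion inequality is the method of Lovász and Simonovits [15]. The new step is a comparison of arbitrarily long blocks of reciprocal matrices with a single birth–death chain (Lemma 1).

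## 2. DISTRIBUTED PROJECTED GRADIENT UNDER ATTACK

The agents $V=\{1,\dots,n\}$ wish to minimize $\sum_i f_i$ over a closed convex set $\mathcal C\subseteq\mathbb R^d$. The $f_i$ need not be convex. Let $A\neq\emptyset$ be the attackers, $N=V\setminus A$ the trustworthy agents, and $p=|N|\ge1$. For $t\ge1$, each $i\in N$ runs

$$
\bar\theta_i(t)=\sum_{j\in V}W_{ij}(t)\theta_j(t),\qquad
\theta_i(t+1)=\mathcal P_{\mathcal C}\big(\bar\theta_i(t)-\gamma(t)\nabla f_i(\bar\theta_i(t))\big), \tag{1}
$$

where $\gamma(t)>0$. The attack of [1] with target $x\in\mathcal C$ is

$$
\theta_j(t)=x+z_j(t),\qquad j\in A. \tag{2}
$$

Put $e(t)=\max_{i\in N}\|\theta_i(t)-x\|$. The attack *succeeds* if $e(t)\to0$. Our propositions are pathwise, so for random data they hold almost surely whenever their assumptions do. The basic assumptions are:

**H1.** *Each $W(t)$ is nonnegative with unit row sums.*

**H2.** *The noise $\bar z(t):=\max_{j\in A}\|z_j(t)\|$ tends to zero.*

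**H3.** *There are $M,L\ge0$ such that $\|\nabla f_i(\theta)\|\le M+L\|\theta-x\|$ for $i\in N$, at every point where (1) evaluates a gradient.*

The result that we improve is the following.

**Fact 1** ([1, Prop. 1]). *Assume H1–H3 with $L=0$, and $\gamma(t)\to0$. Suppose the graphs on $N$ are undirected with self-loops, and all positive weights are at least $\eta>0$. Suppose that any $B_1$ consecutive graphs on $N$ have a connected union, and that an attacker is heard in any $B_2$ consecutive steps. Then the attack succeeds.*

The self-loops are implicit in [1], whose proof uses them through [2, Lemma 2].

## 3. EXACT CONDITIONS FOR THE COORDINATED ATTACK

A converse needs some restriction on the target, since the agents may reach a common minimizer without any attack. We use the following one.

**H4.** *We have $\gamma(t)\to0$ and $\sum_t\gamma(t)=\infty$. The target is dominated: each $\nabla f_i$, $i\in N$, is continuous at $x$, and some $y\in\mathcal C\setminus\{x\}$ satisfies*

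$$
\mu:=\min_{i\in N}\frac{\langle\nabla f_i(x),x-y\rangle}{\|x-y\|}>0 .
$$

For continuously differentiable convex objectives, $x$ is dominated whenever all trustworthy agents strictly prefer one and the same feasible point to it.

Let $D(t)=[W_{ij}(t)]_{i,j\in N}$, and define

$$
\rho(1)=0,\qquad \rho(t+1)=D(t)\rho(t)+\gamma(t)\mathbf 1,\qquad R(t)=\|\rho(t)\|_\infty . \tag{3}
$$

This recursion depends only on the weights and the step sizes.

**Proposition 1.** *Assume H1–H3, and fix any initial states.*

*(a) If $R(t)\to0$, the attack succeeds.*

*(b) Under H4, the attack succeeds only if $R(t)\to0$.*

*(c) Under H4, if $R(t)\to0$ and $\bar z(t)=o(\gamma(t))$, then*

$$
\mu\le\liminf_{t\to\infty}\frac{e(t)}{R(t)}\le\limsup_{t\to\infty}\frac{e(t)}{R(t)}\le M_x:=\max_{i\in N}\|\nabla f_i(x)\| .
$$

Appendix 5.1 contains the proof. The converse holds for each individual instance: a single successful run with a dominated target implies success for all targets, all initial states and all objectives satisfying H3. If $x$ is interior to $\mathcal C$ and the $\nabla f_i(x)$ are equal and nonzero, one can take $\mu=M_x$, so that $e(t)\sim M_xR(t)$.

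### 3.1. A Cut Criterion for Reciprocal Networks

Write $W_t(S,T)=\sum_{i\in S,j\in T}W_{ij}(t)$. The *flow* and the *step mass* of the interval $[s,t)$ are

$$
F(s,t)=\min_{\emptyset\ne S\subseteq N}\ \sum_{\ell=s}^{t-1}W_\ell(S,V\setminus S),\qquad
\Gamma(s,t)=\sum_{\ell=s}^{t-1}\gamma(\ell).
$$

The set $S=N$ measures the weight given to the attackers. We call the network *reciprocal* if it satisfies:

**H5.** *For some $\eta\in(0,1/2]$, we have $W_{ii}(t)\ge\eta$ for all $i\in N$ and all $t$. In addition, one of the following holds.*

*(a) For some $K\ge1$, $\;W_t(N\setminus S,S)\le K\,W_t(S,V\setminus S)$ for all $S\subseteq N$ and all $t$. In this case put $\kappa=1+(K-1)(1-\eta)/\eta$.*

*(b) Every positive $W_{ij}(t)$ with $i\in N$ is at least $\eta$, and $W_{ij}(t)>0\iff W_{ji}(t)>0$ for $i,j\in N$. In this case put $\kappa=1/\eta$.*

Case (b) is the weight model of Fact 1. Case (a) includes cut-balanced weights [8], and it permits directed links and arbitrarily small weights. Doubly stochastic matrices satisfy its inequality with $K=1$.

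**Proposition 2.** *(a) Under H1 and H5, $R(t)\to0$ if and only if*

$$
\text{there are } t_0<t_1<\cdots \text{ with } F(t_k,t_{k+1})\ge\eta \text{ for all } k \text{ and } \Gamma(t_k,t_{k+1})\to0. \tag{4}
$$

*Hence, under H1–H5, the attack succeeds if and only if (4) holds.*

*(b) Assume H1, H4 and H5(b), and let the attackers send arbitrary vectors in place of (2). If $e(t)\to0$, then (4) holds.*

The proof is in Appendix 5.2. Fact 1 follows from Propositions 1(a) and 2(a) by taking blocks of length $\max\{B_1,B_2\}$. Part (b) shows that on a given network sequence satisfying H5(b), adaptivity and knowledge of the objectives do not help the attackers to reach a dominated target.

### 3.2. The Worst-Case Error Constant

For blocks $t_0<t_1<\cdots$, put $\Gamma_k=\Gamma(t_k,t_{k+1})$ and

$$
\mathcal G=\limsup_{k\to\infty}\ \max_{t_k<t\le t_{k+1}}\frac{R(t)}{\Gamma_k},\qquad
\Lambda_p(\kappa)=\sum_{j=0}^{p-1}(p-j)\kappa^j .
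$$

**Proposition 3.** *Assume H1 and H5, and let $0<\phi\le\eta$. If $F(t_k,t_{k+1})\ge\phi$ for all $k$ and $\Gamma_{k+1}/\Gamma_k\to1$, then*

$$
\mathcal G\le(1+2\phi)\,\frac{\Lambda_p(\kappa)}{\phi}. \tag{5}
$$

*Conversely, let $\gamma(t+1)/\gamma(t)\to1$. In each of the following cases, there are a network and blocks that meet these hypotheses and have $\mathcal G\ge\Lambda_p(K)/\phi$.*

*(i) The parameters $p,K,\eta,\phi$ are arbitrary. The network is a static path satisfying H5(a).*

*(ii) We have $\phi=\eta\le1/3$ and $1\le K\le(1-2\eta)/\eta$, and the blocks have any prescribed length $B$. The network satisfies both H5(a) and H5(b).*

The proof is in Appendix 5.2. Three consequences are worth recording.

1. Under H5(a), $\kappa=K$ when $K=1$ (as for doubly stochastic weights) or $\eta=1/2$ (lazy weights). Then (5) is sharp up to the factor $1+2\phi$, for every $p$.
2. Under H5(b) with $\phi=\eta\le1/3$, the choice $K=(1-2\eta)/\eta$ shows that (5) is sharp up to $(1+2\eta)(1-2\eta)^{1-p}$. This factor is bounded by an absolute constant when $\eta\le1/p$, and tends to one as $p\eta\to0$.
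3. In the setting of Fact 1, let $B=\max\{B_1,B_2\}$ and $\eta\le1/2$. Assume also H4, $\bar z=o(\gamma)$ and $\gamma(t+1)/\gamma(t)\to1$. Since $R(t)\ge\gamma(t-1)$, we get $e(t)=\Theta(\gamma(t))$, with

$$
\limsup_{t\to\infty}\frac{e(t)}{\gamma(t)}\le M_xB(1+2\eta)\times
\begin{cases}
(1-\eta)^{-2}\eta^{-p}&\text{in general},\\[2pt]
p(p+1)/(2\eta)&\text{for doubly stochastic weights}.
\end{cases}
$$

For comparison, unrolling the recursion in the proof of [1] gives a constant of order $MB'\eta^{-B'}$, where $B'=(n-1)B_1+B_2$.

## 4. EXAMPLES AND CONCLUSIONS

We apply the criterion to two situations outside Fact 1. A *contact* is a time at which some trustworthy agent gives positive weight to an attacker. Both corollaries are proved in Appendix 5.4.

**Corollary 1** (rare contacts). *Assume H1–H4 and H5(b), and suppose any $B_1$ consecutive graphs on $N$ have a connected union. The attack succeeds if and only if there are infinitely many contacts $\tau_1<\tau_2<\cdots$ and $\Gamma(\tau_k,\tau_{k+1})\to0$.*

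For $\gamma(t)=1/t$, the condition is $\tau_{k+1}/\tau_k\to1$. The number of contacts up to time $T$ must therefore be $\omega(\log T)$. The schedule $\tau_k\sim e^{\sqrt k}$ succeeds with about $\log^2T$ contacts, whereas Fact 1 requires $\Omega(T)$.

**Corollary 2** (randomized gossip). *Assume H1–H4 and H5(b) almost surely, with deterministic steps such that $\lambda(t):=\gamma(t)\log\Gamma(1,t)\to0$. Let the $W(t)$ be independent. Suppose that each edge of a fixed connected graph on $N$ is present at each time with probability at least $c>0$, and that $t$ is a contact with probability $\pi(t)$.*

*If $\pi(t)/\lambda(t)\to\infty$, the attack succeeds almost surely. If $\pi(t)=O(\lambda(t))$, then almost surely no choice of attacker messages gives $e(t)\to0$.*

The threshold is $t^{-a}\log t$ for $\gamma(t)=t^{-a}$ with $0<a<1$, and $t^{-1}\log\log t$ for $\gamma(t)=1/t$.

Reciprocity cannot be removed from Proposition 2, as an example in the spirit of [16] shows. Let $p=2$ and $\gamma(t)=1/t$. In each step one agent gives weight $1/2$ to one other agent, and all other weights are self-weights. In block $k$, agent 1 listens once to an attacker and then $k$ times to agent 2, after which agent 2 listens once to agent 1. Each block has flow $1/2$ and step mass $O(1/k)$, so (4) holds. However, the product of the $D(t)$ over block $k$ has row sums at least $1-2^{-k-1}$. These numbers have a positive infinite product, so $R(t)\to\infty$ by (7) below.

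In summary, we have characterized the success of the coordinated attack on dominated targets and, for noise $o(\gamma)$, found the order of its error. The optimal constant remains open under H5(b) when $p\eta$ is large, and under H5(a) when $K>1$ and $\eta<1/2$. We have not addressed the detection and localization tests of [1].

## 5. APPENDIX

Vector inequalities are entrywise, and the matrix norm is the maximum absolute row sum. Put $\Phi(t,s)=D(t-1)\cdots D(s)$ and $\Phi(s,s)=I$. These matrices are nonnegative with row sums at most one, and

$$
\rho(t)=\Phi(t,s)\rho(s)+\sum_{\ell=s}^{t-1}\gamma(\ell)\Phi(t,\ell+1)\mathbf 1 . \tag{6}
$$

Since $\Phi(t,\ell+1)\mathbf 1\ge\Phi(t,s)\mathbf 1$ for $s-1\le\ell<t$, it follows that

$$
R(t)\ge\Gamma(s-1,t)\,\|\Phi(t,s)\|,\qquad t\ge s\ge2. \tag{7}
$$

### 5.1. Proof of Proposition 1

Let $a(t)=\mathbf 1-D(t)\mathbf 1$ be the vector of weights given to the attackers, and let $Z_s=\sup_{\ell\ge s}\bar z(\ell)$. Telescoping gives

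$$
\sum_{\ell=s}^{t-1}\Phi(t,\ell+1)a(\ell)=\mathbf 1-\Phi(t,s)\mathbf 1\le\mathbf 1. \tag{8}
$$

**(a)** For $i\in N$ put $\xi_i(t)=\|\theta_i(t)-x\|$, and let $g(t)=\max_{i\in N}\|\nabla f_i(\bar\theta_i(t))\|$. The projection is nonexpansive and fixes $x$, so

$$
\xi(t+1)\le D(t)\xi(t)+\bar z(t)a(t)+\gamma(t)g(t)\mathbf 1. \tag{9}
$$

By (6) and (8),

$$
e(t)\le\|\Phi(t,s)\|e(s)+Z_s+R(t)\max_{s\le\ell<t}g(\ell). \tag{10}
$$

Choose $s\ge2$ such that $R(t)\le1$ and $LR(t)\le1/2$ for $t\ge s$, and put $U=2(e(s)+Z_s+M)$. If $e\le U$ on $[s,t)$, then H3 gives $g\le M+LU$ there. Inequality (10) then gives $e(t)\le e(s)+Z_s+M+U/2=U$. By induction, $e$ and $g$ are bounded.

By (7), $\|\Phi(t,s)\|\to0$ for every fixed $s\ge2$. Hence (10) yields $\limsup e(t)\le Z_s$ for every such $s$, and $Z_s\to0$.

**(b)** Fix $\mu'\in(0,\mu)$. The projection fixes $y$, and $\sqrt{r^2+b}\le r+b/(2r)$ for $r>0$. Thus, for $\theta\neq y$,

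$$
\|\mathcal P_{\mathcal C}(\theta-\gamma\nabla f_i(\theta))-y\|
\le\|\theta-y\|-\gamma\frac{\langle\nabla f_i(\theta),\theta-y\rangle}{\|\theta-y\|}+\gamma^2\frac{\|\nabla f_i(\theta)\|^2}{2\|\theta-y\|}.
$$

By H4, the right side is at most $\|\theta-y\|-\mu'\gamma$ when $\gamma$ is small and $\theta$ lies in a small ball $\mathcal U$ about $x$.

For $j\in V$ define $\psi_j(t)=\|x-y\|-\|\theta_j(t)-y\|$, so that $|\psi_j(t)|\le\|\theta_j(t)-x\|$. By convexity of the norm, for $i\in N$ and large $t$,

$$
\bar\theta_i(t)\in\mathcal U\quad\Longrightarrow\quad\psi_i(t+1)\ge\sum_{j\in V}W_{ij}(t)\psi_j(t)+\mu'\gamma(t). \tag{11}
$$

Suppose $e(t)\to0$. By H2, all $\bar\theta_i(t)$ eventually lie in $\mathcal U$. The vector $\psi=(\psi_i)_{i\in N}$ then satisfies

$$
\psi(t+1)\ge D(t)\psi(t)-\bar z(t)a(t)+\mu'\gamma(t)\mathbf 1. \tag{12}
$$

Subtract $\mu'$ times the recursion (3), iterate from a large time $s$, and use (8). This gives

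$$
\mu'R(t)\le e(t)+Z_s+\big(e(s)+\mu'R(s)\big)\|\Phi(t,s)\|.
$$

Because $\sum\gamma=\infty$, inequality (7) gives $\|\Phi(t,s)\|=o(R(t))$. Hence $\limsup R(t)\le Z_s/\mu'$. Let $s\to\infty$.

**(c)** Fix $\varepsilon\in(0,\mu')$. By (a) and continuity, eventually $g(t)\le M_x+\varepsilon$ and $\bar z(t)\le\varepsilon\gamma(t)$. Inequalities (9) and (12) become

$$
\xi(t+1)\le D(t)\xi(t)+(M_x+2\varepsilon)\gamma(t)\mathbf 1,\qquad
\psi(t+1)\ge D(t)\psi(t)+(\mu'-\varepsilon)\gamma(t)\mathbf 1 .
$$

Compare both with (3), and use $\|\Phi(t,s)\|=o(R(t))$ again. We obtain

$$
(\mu'-\varepsilon-o(1))R(t)\le e(t)\le(M_x+2\varepsilon+o(1))R(t).
$$

Let $\varepsilon\to0$ and $\mu'\to\mu$. ∎

### 5.2. Proof of Propositions 2 and 3

Both propositions rest on the next lemma, which is proved in Appendix 5.3.

**Lemma 1.** *Assume H1 and H5, and let $F(t_k,t_{k+1})\ge\phi$ for all $k$, where $0<\phi\le\eta$. Put $G=(1/\phi+2)\Lambda_p(\kappa)-p$. There are numbers $b_k$, depending only on $p,\kappa,\phi$, such that for all $j,k\ge0$,*

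$$
\|\Phi(t_{j+k},t_j)\|\le b_k\le G(1-1/G)^k,\qquad\sum_{k\ge0}b_k\le G .
$$

**Upper bounds.** Split the sum in (6) into blocks. For $t_k<t\le t_{k+1}$, Lemma 1 gives

$$
R(t)\le b_kR(t_0)+\Gamma_k+\sum_{j=0}^{k-1}b_{k-j-1}\Gamma_j. \tag{13}
$$

If $\Gamma_k\to0$, the right side tends to zero because $(b_k)$ is summable. This proves sufficiency in Proposition 2(a).

Now suppose $\Gamma_{k+1}/\Gamma_k\to1$. For each $\varepsilon>0$ there is $C_\varepsilon$ with $\Gamma_j/\Gamma_k\le C_\varepsilon(1+\varepsilon)^{k-j}$ for all $j\le k$. Since $b_k$ decays geometrically, we may divide (13) by $\Gamma_k$ and apply dominated convergence. This gives $\mathcal G\le1+G$, which implies (5).

**Necessity in Proposition 2(a).** For $0\le u\le\mathbf 1$ and nonempty $S\subseteq N$,

$$
\min_{i\in S}[D(\ell)u]_i\ge\min_{i\in S}u_i-W_\ell(S,V\setminus S).
$$

Iterating from $u=\mathbf 1$ with a set that attains $F(s,t)$ gives $\|\Phi(t,s)\|\ge1-F(s,t)$.

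Given $t_0\ge2$, define the *greedy blocks* by letting $t_{k+1}$ be the first $t$ with $F(t_k,t)\ge\eta$. For $t_k\le t<t_{k+1}$ we have $F(t_k,t)<1/2$, so (7) gives $R(t)\ge\Gamma(t_k-1,t)/2$. If $R(t)\to0$, every $t_{k+1}$ is therefore finite. Using also $R(t+1)\ge\gamma(t)$, we get

$$
\Gamma_k\le2R(t_{k+1}-1)+R(t_{k+1})\to0 .
$$

**Proposition 2(b).** Let $s$ be large and suppose $F(s,t)<\eta$. By H5(b), some nonempty $S\subseteq N$ gives no weight to $V\setminus S$ during $[s,t)$. For $i\in S$ and $\ell\in[s,t)$, the point $\bar\theta_i(\ell)$ is an average of trustworthy states, so it lies in $\mathcal U$.

The derivation of (11) did not use (2). Hence $\min_{i\in S}\psi_i$ increases by at least $\mu'\gamma(\ell)$ at each such step, and

$$
\mu'\Gamma(s,t)\le e(s)+e(t).
$$

Since $\sum\gamma=\infty$, the greedy blocks from a large $t_0$ are finite. They satisfy $\Gamma_k\le(e(t_k)+e(t_{k+1}-1))/\mu'+\gamma(t_{k+1}-1)\to0$.

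**Lower bounds in Proposition 3.** Let $N=\{1,\dots,p\}$, and let $p+1$ be an attacker. Agent $m$ gives weight $\beta$ to $m+1$, weight $K\beta$ to $m-1$ if $m\ge2$, and the remainder to itself. Call the trustworthy block of this matrix $D$.

The inequality in H5(a) holds edge by edge. Every nonempty $S\subseteq N$ gives weight at least $\beta$ to $V\setminus S$, through its largest element. For the choices of $\beta$ below, $D^k$ decays geometrically by Lemma 1.

Let $v=(I-D)^{-1}\mathbf 1$, with $v_{p+1}=0$. The differences $\Delta_m=v_m-v_{m+1}$ solve $\beta\Delta_m-K\beta\Delta_{m-1}=1$, where $\Delta_0=0$. Thus $\Delta_m=(1+K+\dots+K^{m-1})/\beta$, and $\|v\|_\infty=\Lambda_p(K)/\beta$.

For (i), take $\beta=\phi/B$ with $B$ so large that $(1+K)\beta\le1/2$. Use $D$ at all times, with blocks of length $B$. Dominated convergence in (6) gives $\rho(t)/\gamma(t)\to v$. Since $\Gamma_k\sim B\gamma(t_k)$, we obtain $\mathcal G=\Lambda_p(K)/\phi$.

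For (ii), take $\beta=\eta$, so that all positive weights are at least $\eta$. Use $D$ at the first step of each block and the identity at the other steps. Then $\rho(t_{k+1})=D\rho(t_k)+\Gamma_k\mathbf 1$, so $\rho(t_{k+1})/\Gamma_k\to v$ and $\mathcal G\ge\Lambda_p(K)/\eta$. ∎

### 5.3. Proof of Lemma 1

Put $w_m=\kappa^{1-m}$ and $\bar w_m=w_1+\dots+w_m$, with $\bar w_0=0$. For $u\in\mathbb R_+^N$, let $u_{[1]}\ge\dots\ge u_{[p]}$ be its sorted entries, with $u_{[p+1]}=0$. Define

$$
J_m(u)=\sum_{k=1}^mw_ku_{[k]},\qquad\Delta_m(u)=u_{[m]}-u_{[m+1]},\qquad J_0=0 .
$$

Since the $w_k$ are nonincreasing, $J_m(u)$ is the maximum of $\sum_{k\le m}w_ku_{i_k}$ over distinct indices $i_1,\dots,i_m$. It is therefore monotone, positively homogeneous and subadditive. If $S_k$ indexes the $k$ largest entries of $u$, then

$$
u=\sum_{k=1}^p\Delta_k(u)\mathbf 1_{S_k},\qquad J_m(u)=\sum_{k=1}^p\Delta_k(u)\,\bar w_{\min\{k,m\}} .
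$$

Call a nonnegative matrix $X$ *admissible* if $J_m(X\mathbf 1_S)\le\bar w_{\min\{|S|,m\}}$ for all $m$ and $S$. For such $X$, the last display and subadditivity give

$$
J_m(Xu)\le J_m(u)-\Delta_m(u)\big(\bar w_m-J_m(X\mathbf 1_{S_m})\big)\le J_m(u). \tag{14}
$$

In particular, products of admissible matrices are admissible.

**Step 1: each $D(t)$ is admissible.** Fix $S$ with $|S|=m\ge1$, and put $u=D(t)\mathbf 1_S$. Since $u\le\mathbf 1$, it suffices to prove $J_p(u)\le\bar w_m$. The self-weights give $u_i\ge\eta$ on $S$ and $u_i\le1-\eta$ on $N\setminus S$. Let $T$ index the $m$ largest entries of $u$, and put

$$
Q=\sum_{i\in S}(1-u_i)=W_t(S,V\setminus S),\qquad Q'=\sum_{i\in T}(1-u_i).
$$

The terms indexed by $T\setminus S$ are at least $\eta$, and those indexed by $S\setminus T$ are at most $1-\eta$. These two sets have equal size, and $\eta\le1/2$. Hence $Q\le Q'(1-\eta)/\eta$. Also, $Q'=Q$ if $T=S$, and $Q'\ge\eta$ otherwise. Consequently

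$$
\bar w_m-J_m(D(t)\mathbf 1_S)\ge w_mQ'\ge w_m\min\{W_t(S,V\setminus S),\eta\}. \tag{15}
$$

Under H5(a), we have $\sum_{i\in N}u_i=m-Q+W_t(N\setminus S,S)\le m+(K-1)Q$. Therefore

$$
\sum_{i\in N\setminus T}u_i\le Q'+(K-1)Q\le\kappa Q',
$$

and $J_p(u)\le\bar w_m-w_mQ'+w_{m+1}\kappa Q'=\bar w_m$.

Under H5(b), if no edge joins $S$ to $N\setminus S$, then $u\le\mathbf 1_S$ and we are done. Otherwise some $i\in S$ has $u_i\le1-\eta$, so at most $m-1$ entries exceed $1-\eta$. Hence

$$
J_p(u)\le\bar w_{m-1}+(1-\eta)\sum_{k\ge m}\eta^{k-1}=\bar w_m .
$$

**Step 2: the loss over one block.** Put $\kappa_m=\kappa$ for $m<p$ and $\kappa_p=0$, and let

$$
\alpha_m=\frac{\phi}{1+(1+\kappa_m)\phi}.
$$

We claim that if $F(s,t)\ge\phi$ and $|S|=m$, then

$$
\bar w_m-J_m(\Phi(t,s)\mathbf 1_S)\ge\alpha_mw_m. \tag{16}
$$

Write the left side as $\delta w_m$, and suppose that $\delta<\alpha_m$. Since $\phi\le\eta$, this implies

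$$
\delta\big(1+(1+\kappa_m)\eta\big)<\eta. \tag{17}
$$

Let $u(\ell)=\Phi(\ell,s)\mathbf 1_S$ for $s\le\ell\le t$. By (14), $\bar w_m-J_m(u(\ell))\le\delta w_m$ throughout this interval. Since $u(\ell)\le\mathbf 1$, we get $u_{[m]}(\ell)\ge1-\delta$. If $m<p$, admissibility gives $J_{m+1}(u(\ell))\le\bar w_m$, so $w_{m+1}u_{[m+1]}(\ell)\le\delta w_m$. Thus, in all cases,

$$
u_{[m]}(\ell)\ge1-\delta,\qquad u_{[m+1]}(\ell)\le\kappa_m\delta,\qquad\Delta_m(u(\ell))\ge1-(1+\kappa_m)\delta>0 .
$$

We next show that $S$ indexes the $m$ largest entries at every time in $[s,t]$. This is true at time $s$. If it is true at time $\ell<t$, then each $j\in N\setminus S$ satisfies

$$
u_j(\ell+1)\le1-\eta\big(1-u_j(\ell)\big)\le1-\eta(1-\kappa_m\delta)<1-\delta,
$$

by (17). So $j$ is not among the $m$ largest at time $\ell+1$.

We may therefore apply (14) with $S_m=S$ at every step. Summing and using (15),

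$$
\delta\ge\big(1-(1+\kappa_m)\delta\big)\sum_{\ell=s}^{t-1}\min\{W_\ell(S,V\setminus S),\eta\}\ge\big(1-(1+\kappa_m)\delta\big)\phi .
$$

This says $\delta\ge\alpha_m$, a contradiction. Hence (16) holds.

**Step 3: comparison with a birth–death chain.** For every $u\ge0$,

$$
w_m\Delta_m(u)=\big(J_m(u)-J_{m-1}(u)\big)-\kappa_m\big(J_{m+1}(u)-J_m(u)\big),
$$

where the last term is absent for $m=p$. Let $P$ be the $p\times p$ tridiagonal matrix with entries

$$
P_{m,m-1}=\alpha_m,\qquad P_{mm}=1-(1+\kappa_m)\alpha_m,\qquad P_{m,m+1}=\kappa_m\alpha_m .
$$

All its entries are nonnegative. With $J=(J_1,\dots,J_p)^\top$, the preceding identity reads

$$
[PJ(u)]_m=J_m(u)-\alpha_mw_m\Delta_m(u). \tag{18}
$$

By (14), (16) and (18), every block product $X=\Phi(t_{j+1},t_j)$ satisfies $J(Xu)\le PJ(u)$. Since $P\ge0$, this inequality can be iterated. Let $\bar w=(\bar w_1,\dots,\bar w_p)^\top=J(\mathbf 1)$. Then

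$$
\|\Phi(t_{j+k},t_j)\|=J_1\big(\Phi(t_{j+k},t_j)\mathbf 1\big)\le[P^k\bar w]_1=:b_k .
$$

It remains to estimate the $b_k$. Put $\sigma_m=\bar w_m/w_m=1+\kappa+\dots+\kappa^{m-1}$. Let $v$ be the decreasing vector with $\Delta_m(v)=\sigma_m/\alpha_m$, and let $h=J(v)$. By (18), $Ph=h-\bar w$. Hence $\sum_{k<r}P^k\bar w=h-P^rh\le h$ for every $r$, and so $\sum_kb_k\le h_1$.

Using $\sum_m\sigma_m=\Lambda_p(\kappa)$ and $\kappa\sigma_m=\sigma_{m+1}-1$, we find

$$
h_1=\sum_{m=1}^p\sigma_m\Big(\frac1\phi+1+\kappa_m\Big)=\Big(\frac1\phi+2\Big)\Lambda_p(\kappa)-p=G .
$$

Finally, $v\le G\mathbf 1$ gives $h\le G\bar w$, so $Ph\le(1-1/G)h$. Since $\bar w\le h$, we conclude that $b_k\le G(1-1/G)^k$. ∎

### 5.4. Proof of Corollaries 1 and 2

By Proposition 2, it suffices in both cases to decide whether (4) holds.

**Corollary 1.** If (4) holds, every block contains a contact. Each late interval $[\tau_k,\tau_{k+1})$ is then covered by two consecutive blocks, so its step mass tends to zero.

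Conversely, a greedy block starting at $s$ ends no later than $\max\{s+B_1,\tau+1\}$, where $\tau$ is the first contact at or after $s$. Its step mass tends to zero because $\gamma(t)\to0$ and $\Gamma(\tau_k,\tau_{k+1})\to0$. ∎

**Corollary 2.** For $\varepsilon>0$, let $I_k=\{t:k\varepsilon\le\Gamma(1,t)<(k+1)\varepsilon\}$. The step mass of $I_k$ tends to $\varepsilon$, and $\sum_{t\in I_k}\lambda(t)\sim\varepsilon\log k$.

Suppose $\pi/\lambda\to\infty$. For large $k$, the probability that $I_k$ has no contact is at most $\exp(-\sum_{t\in I_k}\pi(t))\le k^{-2}$. The same bound holds for the absence of any given edge of the fixed graph, since $c/\lambda\to\infty$. By the Borel–Cantelli lemma, almost surely all late $I_k$ have flow at least $\eta$, simultaneously for $\varepsilon=1,\frac12,\frac13,\dots$. The greedy blocks are then finite, and each late one meets at most two of the $I_k$. Hence $\limsup_j\Gamma_j\le2\varepsilon$ for each such $\varepsilon$, which gives (4).

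Suppose instead that $\pi(t)\le C\lambda(t)$ for large $t$, and take $\varepsilon=1/(3C)$. Then $\pi(t)\to0$, so eventually $1-\pi(t)\ge e^{-2\pi(t)}$. For large $k$, the interval $I_k$ therefore has no contact with probability at least $k^{-3C\varepsilon}=1/k$. These events are independent, so almost surely infinitely many occur. Under (4), every late $I_k$ would contain a whole block and hence a contact. Thus (4) fails almost surely, and Proposition 2(b) completes the proof. ∎
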